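# APPROXIMATING A HYPERPLANE THROWN AT RANDOM ONTO A STATIONARY OR QUASIPERIODIC GRID

Claude

*Autonomous unpublished manuscript*

Cut $\mathbb R^d$, $d\ge2$, by a random hyperplane with an absolutely continuous distribution. For each point of a discrete set, the grid, within distance $m$ of the origin, record the side on which it falls. For the square grid in the plane, Hall and Raimondo gave a series test for the almost sure rate at which these data determine the cut. We show that the rate needs no arithmetic structure. Let $\phi$ be positive and nondecreasing. If $\sum 1/\{m\phi(m)\}$ converges, the hyperplane is almost surely determined to within $o\{\phi(m)/m^{d-1}\}$ on every nonempty stationary point process independent of it, with no moment or mixing condition. The same holds on every model set, such as a lattice or a Penrose grid. If the series diverges, then on every Meyer set, and so on every model set, every estimator almost surely fails to attain this rate. We also prove a Hausdorff measure version of the test, and extend the test to randomly misrecorded data on grids of finite density. On lattices the best rate along subsequences is almost surely exactly $m^{-(d-1)}$, which corrects part of the earlier theorem.

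*Key words and phrases.* Digital image, Hausdorff measure, hyperplane, lattice, Meyer set, quasicrystal, stationary point process.

## 1. Introduction

Let $V$ be a discrete set in $\mathbb R^d$, $d\ge2$. We call $V$ the grid and its points vertices. A random hyperplane makes the vertices on one side black and those on the other white, and we see the colors within distance $m$ of the origin. How accurately can the hyperplane be recovered as $m$ increases?

Hall and Raimondo (1997) treated $V=\mathbb Z^2$. They showed that, for slowly varying $L$, the accuracy is almost surely $O\{m^{-1}(\log m)/L(\log m)\}$ exactly when $\sum L(j)/j<\infty$. Their proof uses continued fractions, and is tied to regular planar grids.

We prove that their rate is a general law. Let $\phi$ be any positive nondecreasing function, and consider the condition

$$\sum_{m=1}^\infty \frac1{m\,\phi(m)}<\infty. \tag{1.1}$$

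Suppose the hyperplane has a density. If (1.1) holds, the accuracy is almost surely $o\{\phi(m)/m^{d-1}\}$ whenever $V$ is a nonempty stationary point process independent of the hyperplane. The process may be periodic, clustered, nonergodic or of infinite intensity. The same conclusion holds for every model set, a class which includes lattices and the standard quasicrystals. If (1.1) fails, no estimator attains this rate on any Meyer set. Thus (1.1) is the exact criterion for every model set in every dimension, and in this sense no stationary grid is worse than a lattice.

The comparison extends to the exceptional orientations. On any stationary grid, those for which a rate $m^{-\tau}$ fails, where $0<\tau<d-1$, form a set of Hausdorff dimension at most $d\tau/(1+\tau)$. Every model set attains this bound. Stationarity cannot be replaced by the requirement that the vertices be separated and leave no large holes; we give a counterexample.

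We also consider the best subsequences of values of $m$. On a lattice the error is never of smaller order than $m^{-(d-1)}$. This removes the logarithmic factors from the lower bound of Hall and Raimondo, and shows that two clauses of their theorem need amendment (Remark 2.3).

Boundary estimation from vertex data is the subject of Korostelev and Tsybakov (1993), and Hall and Raimondo (1998) continued the study of regular planar grids. Dorst and Smeulders (1984) and McIlroy (1985) described the set of lines that produce a given pattern on $\mathbb Z^2$. The lower bound just mentioned is implicit in that description when $d=2$.

Our problem concerns long thin regions free of vertices, and these have been studied for other purposes. Bourgain, Golse and Wennberg (1998) bounded the distribution of free path lengths in a lattice by Fourier methods. For quasicrystals, see Marklof and Strömbergsson (2014) on free paths and Hammarhjelm, Strömbergsson and Yu (2024) on gaps between directions. Adiceam, Solomon and Weiss (2022) proved that every cut-and-project set misses some slab. We know of no earlier almost sure rate valid for all stationary grids, nor of a converse for Meyer sets.

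Our upper bound combines two known devices. One is the averaging of a Fourier transform over directions, as in the projection theorems of Kaufman (1968) and Falconer (1982). The other is the spectral comparison of a singular ergodic average with an average over balls, as in Jones (1993). The lower bound uses the ubiquity method of Beresnevich, Dickinson and Velani (2006), applied to Meyer's (1972) approximate duals. Marchese, Treviño and Weil (2018) used that method for directions in planar point sets, and Guihéneuf and Joly (2016) gave a Dirichlet theorem for quasicrystals.

Section 2 states the results, Section 3 treats noise, and Section 4 contains the proofs.

## 2. Approximating a hyperplane

### 2.1. Approximation to a flat boundary in gridded data

A *grid* is a nonempty, locally finite set $V\subset\mathbb R^d$. Write $\mathbb S$ for the unit sphere and $B_m$ for the closed ball of radius $m$ about the origin. For $\theta\in\mathbb S$ and real $s$, the hyperplane $\mathcal L=\mathcal L(\theta,s)$ colors $x$ black if $\theta\cdot x>s$, and white otherwise. Its distance from $\mathcal L'=\mathcal L(\theta',s')$ within $B_m$ is

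$$D_m(\mathcal L,\mathcal L')=\sup_{x\in B_m}|(\theta\cdot x-s)-(\theta'\cdot x-s')|=m|\theta-\theta'|+|s-s'|.$$

Let $\mathcal U_m$ be the set of hyperplanes that color $V\cap B_m$ as $\mathcal L$ does, and put

$$\Delta_m=\sup_{\mathcal L'\in\mathcal U_m}D_m(\mathcal L,\mathcal L').$$

The set $\mathcal U_m$ lies in the closure of its interior, so the supremum may be taken over a countable set and is measurable. Since $\mathcal U_m$ decreases with $m$,

$$\Delta_{m'}\le (m'/m)\,\Delta_m\qquad(m\le m'). \tag{2.1}$$

An *estimator* is a sequence of hyperplanes $\hat{\mathcal L}_m$, $m=1,2,\dots$, where $\hat{\mathcal L}_m$ is a function of the grid and the colors in $B_m$.

If $|s|\le m/4$ and $D_m/m$ is small, then $D_m$ is within constant factors of the Hausdorff distance between the parts of the two hyperplanes in a centered cube of side $m$. That is the distance used by Hall and Raimondo. A cube lies between two balls, and (1.1) is unaffected if $\phi(m)$ is replaced by $\phi(Cm)$. Our results therefore apply equally to cubical windows.

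### 2.2. Classes of grids, and approximation of directions

A random grid is *stationary* if its law is invariant under all translations. A set is *relatively dense* if it meets every ball of some fixed radius. It is *uniformly discrete* if the distances between its points are bounded away from zero.

A *Meyer set* is a relatively dense set $V$ for which $V-V$ is uniformly discrete. Write $\|t\|$ for the distance from $t$ to the nearest integer. We use the following theorem [Meyer (1972), Lagarias (1996); see Moody (1997)]: if $V$ is a Meyer set then, for each $\delta>0$, the set

$$V^\delta=\{\xi\in\mathbb R^d:\ \|\xi\cdot x\|\le\delta\text{ for all }x\in V\} \tag{2.2}$$

is relatively dense.

Let $G$ be a second countable, locally compact abelian group. Let $\Gamma$ be a discrete cocompact subgroup of $\mathbb R^d\times G$ that projects injectively to $\mathbb R^d$ and densely to $G$. If $W\subset G$ is relatively compact and has nonempty interior, then

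$$x_0+\{x:\ (x,w)\in\Gamma\text{ for some }w\in W\} \tag{2.3}$$

is a *model set*. Model sets are Meyer sets. Trivial $G$ gives the translates of lattices. The class of Meyer sets that contain a model set includes all finite unions of translates of a lattice, and the vertex sets of rhombic Penrose tilings; see Baake and Grimm (2013).

Given $\theta$, write $\xi^\perp=\xi-(\xi\cdot\theta)\theta$. For a lattice $\Lambda$ with dual $\Lambda^*$, define

$$q(m)=\min\{|\xi|:\ \xi\in\Lambda^*\setminus\{0\},\ |\xi^\perp|\le1/m\}.$$

Dirichlet's theorem gives $q(m)=O(m^{d-1})$. We call $\theta$ *badly approximable* if $\liminf q(m)/m^{d-1}>0$, and *singular* if $q(m)/m^{d-1}\to0$. When $\Lambda=\mathbb Z^d$ and $\theta$ is parallel to $(u,1)$, these are the usual properties of $u\in\mathbb R^{d-1}$.

### 2.3. Main results

Throughout, $d\ge2$ and $\phi$ is positive and nondecreasing. Densities refer to surface measure for $\theta$ and Lebesgue measure for $s$.

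**THEOREM 2.1.** (a) *Let $V$ be a stationary grid independent of $\mathcal L$, or a fixed grid containing a model set. Assume that $\theta$ has a density. If (1.1) holds then, with probability 1,*

$$\Delta_m=o\{\phi(m)/m^{d-1}\}.$$

(b) *Let $V$ be a Meyer set, and assume that $(\theta,s)$ has a density. If (1.1) fails then for every estimator, with probability 1,*

$$\limsup_{m\to\infty}\ m^{d-1}D_m(\mathcal L,\hat{\mathcal L}_m)/\phi(m)=\infty.$$

*In particular, $\limsup m^{d-1}\Delta_m/\phi(m)=\infty$ with probability 1.*

(c) *If $V$ is contained in a translate of a lattice and (1.1) fails, the last conclusion holds provided only that $\theta$ has a density.*

This follows from the case $\alpha=d-1$ of the next result. Write $\mathcal H^\alpha$ for $\alpha$-dimensional Hausdorff measure. A *cap* is a closed ball in $\mathbb S$, in the Euclidean metric.

**THEOREM 2.2.** *Let $0<\alpha\le d-1$.*

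(a) *Let $V$ be a stationary grid, or a fixed grid containing a model set. If (1.1) holds, there is a nonrandom set $N\subset\mathbb S$ with $\mathcal H^\alpha(N)=0$ such that, for each $\theta\notin N$ and each $s$,*

$$m^\alpha\Delta_m^{d-\alpha}/\phi(m)\to0$$

*(with probability 1, in the stationary case).*

(b) *Let $V$ be a Meyer set. If (1.1) fails, there is a Borel set $F\subset\mathbb S$, with $\mathcal H^\alpha(F\cap U)=\mathcal H^\alpha(U)$ for every cap $U$, such that for each $\theta\in F$, each estimator and almost every $s$,*

$$\limsup_{m\to\infty}\ m^\alpha D_m(\mathcal L,\hat{\mathcal L}_m)^{d-\alpha}/\phi(m)=\infty.$$

(c) *If $V$ is contained in a translate of a lattice and (1.1) fails, there is a set $F$ of the same size such that $\limsup m^\alpha\Delta_m^{d-\alpha}/\phi(m)=\infty$ for each $\theta\in F$ and every $s$.*

Next we describe the best subsequences.

**THEOREM 2.3.** (a) *If $V$ and $\mathcal L$ are as in Theorem 2.1(a), then $\liminf m^{d-1}\Delta_m<\infty$ with probability 1.*

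(b) *Suppose the volumes of the nondegenerate $d$-simplices with vertices in $V$ are bounded away from zero, as they are for a lattice. Then there is $c>0$ such that $\Delta_m\ge c\,m^{-(d-1)}$ for every hyperplane and all $m\ge\max(1,2|s|)$.*

(c) *Let $V$ be a stationary grid of finite intensity, independent of $\mathcal L$, and let $(\theta,s)$ have a density. If (1.1) holds, then $\phi(m)^{1/d}m^{d-1}\Delta_m\to\infty$ with probability 1.*

On a lattice we can bound the error on both sides for each individual hyperplane.

**THEOREM 2.4.** *Let $V$ be a translate of a lattice $\Lambda$. There is $C=C(\Lambda)$ such that, for every hyperplane and all $m\ge\max(C,2|s|)$,*

$$\frac1{60\,q(10m)}\le\Delta_m\le\frac C{q(m/C)}.$$

*Hence $\Delta_m=O(m^{-(d-1)})$ if and only if $\theta$ is badly approximable, and $m^{d-1}\Delta_m\to\infty$ if and only if $\theta$ is singular.*

**REMARK 2.1 (Logarithmic rates).** For a hyperplane with a density, the rate $m^{-(d-1)}(\log m)(\log\log m)^{1+\varepsilon}$ is achieved, for each $\varepsilon>0$, on every independent stationary grid and every model set. With $\varepsilon=0$ it is achieved on no Meyer set. For slowly varying $L$, the function $(\log m)/L(\log m)$ is asymptotic to a nondecreasing $\phi$, and (1.1) becomes $\sum L(j)/j<\infty$. So parts (a) and (c) of Theorem 2.1, with $V=\mathbb Z^2$, contain the test of Hall and Raimondo. They also allow the intercept to depend on the slope in any way.

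**REMARK 2.2 (Polynomial rates).** Let $0<\tau<d-1$. For $\alpha>d\tau/(1+\tau)$, take $\phi(m)=m^{\alpha-\tau(d-\alpha)}$ in Theorem 2.2(a). This shows that the set of $\theta$ for which $\Delta_m=O(m^{-\tau})$ fails, for some $s$ and with positive probability, has dimension at most $d\tau/(1+\tau)$. Part (b), with $\alpha=d\tau/(1+\tau)$ and $\phi\equiv1$, gives equality for model sets. For lattices, in view of Theorem 2.4, this is the classical Jarník–Besicovitch dimension.

**REMARK 2.3 (A correction).** Theorem 2.1 of Hall and Raimondo (1997) includes two further assertions for $\mathbb Z^2$. One is that $\liminf (m\log m)\Delta_m/L(\log m)>0$ almost surely *only if* $\sum L(j)/j<\infty$. The other is that $\liminf m\Delta_m>0$ *only if* the slope is badly approximable. By Theorem 2.3(b), both lower limits are positive for every line and every slowly varying $L$. Their lemmas concern the distance from the line to the nearest vertex, but one close vertex does not stop the line from pivoting. The correct statement, for a lattice in any dimension and $\theta$ with a density, is

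$$0<\liminf_{m\to\infty} m^{d-1}\Delta_m<\infty\quad\text{with probability 1}.$$

This holds for Penrose grids too. Differences $z,w$ of Penrose vertices lie in $\mathbb Z[\zeta]$, where $\zeta=e^{2\pi i/5}$, and have bounded images under the automorphism $\zeta\mapsto\zeta^2$. If $z\bar w-\bar zw\ne0$, its algebraic norm is at least 1, so its modulus is bounded below. Hence Theorem 2.3(b) applies. For general stationary grids we do not claim that the exponent $1/d$ in Theorem 2.3(c) is best possible.

**REMARK 2.4 (The conditions on the grid).** Theorem 2.1(b) does not extend to all stationary grids. For a Poisson grid of unit intensity, apply Lemma 4.1 below at $m=2^j$ with ellipsoids of volume $2\log j$. Each is empty with probability $j^{-2}$, so $\Delta_m=O(m^{-(d-1)}\log\log m)$ almost surely. Nor does Theorem 2.1(a) extend to all Meyer sets, as the following result shows.

**PROPOSITION 2.1.** *For each $A>0$ there is a relatively dense set $V\subset\mathbb Z^2$ such that $\limsup m(\log m)^{-A}\Delta_m=\infty$ for almost every line $x_2=ux_1+v$ with $|v|\le1$.*

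## 3. Approximation in the presence of noise

### 3.1. Model for misrecorded colors

Suppose that, conditional on $V$ and $\mathcal L$, the vertex colors are reversed independently, each with probability at most $p<\frac12$.

Gray levels can be reduced to this model. Suppose we observe $I(\theta\cdot x>s)+e_x$, where the errors are independent and identically distributed, and we record $x$ as black when this number exceeds $\frac12$. The model then applies if the error distribution is symmetric and gives positive mass to $(-\frac12,\frac12)$. No moments are needed.

### 3.2. Estimation of the hyperplane

Let $\tilde{\mathcal L}_m$ be any hyperplane that minimizes the number of disagreements with the recorded colors in $B_m$. It requires no knowledge of $p$ or $\phi$.

**THEOREM 3.1.** (a) *Let $V$ and $\mathcal L$ be as in Theorem 2.1(a), and assume that $\#(V\cap B_m)=O(m^d)$ almost surely. If (1.1) holds then, with probability 1,*

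$$D_m(\mathcal L,\tilde{\mathcal L}_m)=o\{\phi(m)/m^{d-1}\}.$$

(b) *If the reversals are independent of $\mathcal L$, then Theorem 2.1(b) holds for all estimators based on the recorded colors.*

The growth condition is satisfied by Meyer sets and by stationary grids of finite intensity.

## 4. Proofs

Put $n=d-1$. The letters $c$ and $C$ denote positive constants that may change from line to line. Since $\phi$ is monotone, (1.1) is equivalent to $\sum_j1/\phi(2^j)<\infty$. We shall twice use the fact that hyperplanes can color $k$ points in at most $C(k+1)^d$ ways [Cover (1965)].

**PROOF OF THEOREMS 2.1 AND 2.2.** Theorem 2.1 follows from Theorem 2.2 with $\alpha=n$, by Fubini's theorem. For the last assertion in its part (b), use an estimator that selects a member of $\mathcal U_m$. We prove Theorem 2.2 in three steps.

**STEP 1 (Geometry).** Fix $\mathcal L(\theta,s)$ and an orthonormal basis of the space orthogonal to $\theta$. Write $x=(s+h)\theta+y$, where $y=x^\perp$ has coordinates $y_1,\dots,y_n$ and $h=\theta\cdot x-s$. Define the ellipsoid

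$$E(r,\varepsilon)=\{x:\ |x^\perp|^2/r^2+(\theta\cdot x)^2/\varepsilon^2<1\}.$$

**LEMMA 4.1.** *Let $m\ge2|s|$, $r=m/(16\sqrt d)$ and $0<\varepsilon\le r$. There are $2^d$ translates of $2E(r,\varepsilon)$ in $B_m$, depending only on $\mathcal L$, $m$ and $\varepsilon$, with the following property. If $D_m(\mathcal L,\mathcal L')>40\sqrt d\,\varepsilon$, then $\mathcal L$ and $\mathcal L'$ give opposite colors to every point of one of these translates.*

**PROOF.** For $\kappa\in\{\pm1\}^d$, consider the box

$$4r<\kappa_iy_i<8r\quad(1\le i\le n),\qquad 0<\kappa_dh<4\varepsilon.$$

It lies within $8r\sqrt d=m/2$ of $s\theta$, and hence in $B_m$. It contains a translate of $2E(r,\varepsilon)$.

Write $f'(x)=\theta'\cdot x-s'=a_0+a\cdot y+bh$, so that $|a|^2+b^2=1$. Choose signs with $\kappa_da_0\le0$ and $\kappa_d\kappa_ia_i\le0$ for $1\le i\le n$. On the corresponding box,

$$-\kappa_df'\ge R-b|h|,\qquad\text{where } R=|a_0|+4r\sum_{i=1}^n|a_i|.$$

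If $b<0$ or $R\ge4\varepsilon$, the right side is positive, so $f'$ and $h$ have opposite signs throughout the box. Otherwise $|\theta'-\theta|\le\sqrt2|a|\le\sqrt2\,\varepsilon/r$. Since $f'-h=a_0+(\theta'-\theta)\cdot(x-s\theta)$, we then have

$$D_m(\mathcal L,\mathcal L')\le4\varepsilon+\tfrac32m\sqrt2\,\varepsilon/r\le40\sqrt d\,\varepsilon.\qquad\square$$

**LEMMA 4.2.** *Let $m\ge2|s|$ and $0<\varepsilon\le m$. If the vertices in $B_m$ with $|h|<\varepsilon$ all lie in one hyperplane, or if there are none, then $\Delta_m\ge\varepsilon/6$.*

**PROOF.** Let these vertices lie in the hyperplane $a_0+a\cdot y+bh=0$, with $b\ge0$. If $a_0=0$ and $a=0$, they lie on $\mathcal L$ and are white, so $\mathcal L(\theta,s+\varepsilon/2)\in\mathcal U_m$.

Otherwise multiply the equation by a positive number so that $|a_0|+m|a|=\varepsilon/2$, and put $f=h-a_0-a\cdot y$. At the vertices in question, $f=(1+b)h$. At the other vertices in $B_m$, $|f-h|\le\varepsilon/2<|h|$. So $f$, divided by the length of its gradient, defines a member of $\mathcal U_m$. That length is at most $\sqrt5/2$. Finally, $|f|\ge\varepsilon/4$ at some point with $h=0$ and $|y|\le m/2$, and this point lies in $B_m$. $\square$

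**STEP 2 (Convergence).** Let $t_j$ be any numbers with

$$0<t_j\le2^{j\alpha},\qquad\sum_j1/t_j<\infty. \tag{4.1}$$

Define

$$r_j=\frac{2^j}{16\sqrt d},\qquad\varepsilon_j=(t_j2^{-j\alpha})^{1/(d-\alpha)},\qquad E_j=E(r_j,\varepsilon_j),\qquad v_j=r_j^n\varepsilon_j.$$

We consider only those $j$ for which $r_j\ge1$. Then $\varepsilon_j\le1\le r_j$. Also $v_j\ge ct_j$, because $\alpha\le n$. The next lemma is the main point of the proof.

**LEMMA 4.3.** *Let $X$ be a stationary point process, possibly empty, whose points are at least a fixed positive distance apart. There is a Borel set $N\subset\mathbb S$ with $\mathcal H^\alpha(N)=0$ such that, for each $\theta\notin N$ and each nonrandom sequence $z_j\in B_{2^j}$,*

$$\liminf_{j\to\infty}\ v_j^{-1}\#\{X\cap(z_j+E_j)\}>0\quad\text{almost surely on }\{X\ne\emptyset\}.$$

**PROOF.** We use two standard facts [Daley and Vere-Jones (2003), Chapter 8; (2008), Section 12.2].

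The first is the ergodic theorem. The ratio $\#(X\cap B_r)/\operatorname{vol}(B_r)$ converges almost surely to $\lambda$, the conditional mean number of points in a unit cube given the invariant $\sigma$-field. On the invariant event $\{\lambda=0\}$ each unit cube is almost surely empty. Hence $\lambda>0$ almost surely on $\{X\ne\emptyset\}$.

The second is the spectral representation. There is a positive measure $\sigma$ on $\mathbb R^d$ such that

$$\mathbb E\Big|\sum_{x\in X}f(x)\Big|^2=\int|\hat f|^2\,d\sigma \tag{4.2}$$

for all smooth, compactly supported $f$, where $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$. Fix $f$ with $|\hat f|\ge1$ on $B_1$, and apply (4.2) to $f(x)e^{2\pi i\xi_0\cdot x}$. The left side is bounded uniformly in $\xi_0$, so $\sigma$ is bounded on unit balls. Consequently

$$\sigma\{k<|\xi|\le k+1\}\le Ck^n\qquad(k\ge1). \tag{4.3}$$

Let $g$ be a smooth radial probability density, nonincreasing along rays and supported in the open unit ball. Put $A_jx=r_jx^\perp+\varepsilon_j(\theta\cdot x)\theta$, and

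$$T_j=v_j^{-1}\sum_{x\in X}g\{A_j^{-1}(x-z_j)\},\qquad T_j'=r_j^{-d}\sum_{x\in X}g(x/r_j).$$

Since $g$ is a mixture of uniform densities on balls, $T'_j\to\lambda$ almost surely. Moreover $T_j\le g(0)v_j^{-1}\#\{X\cap(z_j+E_j)\}$. It therefore suffices to prove that $\sum_j\mathbb E(T_j-T_j')^2<\infty$.

By (4.2), $\mathbb E(T_j-T_j')^2=\int|M_j|^2d\sigma$, where

$$M_j(\xi)=e^{-2\pi i\xi\cdot z_j}\hat g(A_j\xi)-\hat g(r_j\xi).$$

Both terms equal 1 at the origin and have gradients of order $r_j$, so $|M_j(\xi)|\le Cr_j|\xi|$. Summing a geometric series gives

$$\sum_j\int_{r_j|\xi|\le1}|M_j|^2\,d\sigma\le C\sigma(B_1).$$

Both $|A_j\xi|$ and $r_j|\xi|$ are at least $\max(r_j|\xi^\perp|,\varepsilon_j|\xi|)$, and $\hat g$ decreases rapidly. So the rest of the sum is at most $CS(\theta)$, where

$$S(\theta)=\sum_j\int_{r_j|\xi|>1}(1+r_j|\xi^\perp|)^{-d}(1+\varepsilon_j|\xi|)^{-d}\,d\sigma(\xi).$$

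This function does not involve the $z_j$. Let $N$ be the Borel set on which it is infinite.

Suppose $\mathcal H^\alpha(N)>0$. By Frostman's lemma [Mattila (1995), Theorem 8.8], $N$ carries a nonzero measure $\mu$ that gives mass at most $u^\alpha$ to every cap of radius $u$. For $\xi\neq0$, the set $\{\theta:r|\xi^\perp|\le u\}$ lies in two caps of radius $\sqrt2u/(r|\xi|)$. Since $\alpha<d$,

$$\int(1+r|\xi^\perp|)^{-d}d\mu(\theta)=d\int_0^\infty\frac{\mu\{r|\xi^\perp|\le u\}}{(1+u)^{d+1}}\,du\le C(r|\xi|)^{-\alpha}.$$

For $|\xi|\le1$ we sum this bound over the $j$ with $r_j|\xi|>1$, obtaining at most a constant. For $|\xi|>1$ we use (4.3). Thus

$$\begin{aligned}\int S\,d\mu&\le C\sigma(B_1)+C\sum_jr_j^{-\alpha}\sum_{k\ge1}k^{n-\alpha}(1+\varepsilon_jk)^{-d}\\&\le C+C\sum_jr_j^{-\alpha}\varepsilon_j^{\alpha-d}\ \le\ C+C\sum_j1/t_j<\infty.\end{aligned}$$

This is impossible, since $S=\infty$ on $N$. $\square$

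For a model set, a convolution turns this almost sure statement into one about every translate.

**LEMMA 4.4.** *If $V$ is a model set then, for $\mathcal H^\alpha$-almost every $\theta$,*

$$\liminf_{j\to\infty}\ v_j^{-1}\inf_{z\in\mathbb R^d}\#\{V\cap(z+2E_j)\}>0.$$

**PROOF.** In the notation of (2.3), choose $w_0\in G$ and a relatively compact open neighborhood $W_1$ of zero with $w_0+W_1+W_1\subset W$. Give the compact group $\Omega=(\mathbb R^d\times G)/\Gamma$ its Haar probability measure. Write $|\cdot|$ for the corresponding Haar measure on $\mathbb R^d\times G$. For a coset $\omega\in\Omega$, put

$$X_\omega=\{x:\ (x,w)\in\omega\text{ for some }w\in W_1\}.$$

This is a stationary point process. It is nonempty because $\Gamma$ projects densely to $G$. Its points are a fixed distance apart, because $\Gamma\cap\{B_1\times(W_1-W_1)\}$ is finite.

Let $K_j=E_j\times W_1$, so that $|K_j|$ is a constant multiple of $v_j$. Let $Z_j(\omega)=\#(\omega\cap K_j)$. Apply Lemma 4.3 with $z_j=0$, and fix $\theta\notin N$. There is then $c>0$ such that, for all large $j$, $Z_j\ge cv_j$ on a set of probability at least $\frac34$. For *every* $\omega$, it follows that $Z_j(\omega')$ and $Z_j(\omega-\omega')$ are both at least $cv_j$ on a set of $\omega'$ of probability at least $\frac12$. Hence

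$$\tfrac12c^2v_j^2\le\int_\Omega Z_j(\omega')Z_j(\omega-\omega')\,d\omega'=\sum_{\gamma\in\omega}(1_{K_j}*1_{K_j})(\gamma)\le|K_j|\,\#\{\omega\cap(K_j+K_j)\}.$$

Take $\omega=\Gamma-(z-x_0,w_0)$. The points counted on the right then correspond to distinct points of $V\cap(z+2E_j)$. $\square$

Now let $V$ be as in Theorem 2.2(a). In the stationary case, apply Lemma 4.3, for each $k\ge1$, to the process of vertices that have no other vertex within distance $1/k$. By local finiteness, at least one of these processes is nonempty. In the other case apply Lemma 4.4. Combining the result with Lemma 4.1, we obtain the following for $\theta$ outside an $\mathcal H^\alpha$-null set, for each $s$, and with probability 1.

> **(P)** There is $c>0$ such that, for all large $j$, every $\mathcal L'$ with $D_{2^j}(\mathcal L,\mathcal L')>40\sqrt d\,\varepsilon_j$ disagrees with $\mathcal L$ on at least $ct_j$ vertices in $B_{2^j}$.

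In particular $\Delta_{2^j}\le40\sqrt d\,\varepsilon_j$ for large $j$. For an integer $k\ge1$, choose

$$t_j=\min\{\phi(2^j)/k,\ 2^{j\alpha}\}. \tag{4.4}$$

This satisfies (4.1) when (1.1) holds. By (2.1), $\limsup m^\alpha\Delta_m^{d-\alpha}/\phi(m)\le C/k$, where $C$ depends only on $d$. Taking the union over $k$ of the exceptional sets proves part (a).

**STEP 3 (Divergence).** We need a theorem of Khintchine–Jarník type for sets that are not groups.

**LEMMA 4.5.** *Let $\Xi=-\Xi$ be uniformly discrete and contain $\Xi'-\Xi'$, where $\Xi'$ is relatively dense. Let $J$ be a set of positive integers, and let $0<\eta_j\le1$ satisfy $\sum_{j\in J}\eta_j=\infty$. Put $\rho_j=(\eta_j2^{-jd})^{1/\alpha}$. Let $F$ be the set of $\theta$ for which, for infinitely many $j\in J$, there is $\xi\in\Xi$ with*

$$0<|\xi|\le2^j,\qquad\big|\theta-\xi/|\xi|\big|\le\rho_j.$$

*Then $\mathcal H^\alpha(F\cap U)=\mathcal H^\alpha(U)$ for every cap $U$.*

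**PROOF.** We use the mass transference principle of Beresnevich and Velani (2006), in the form for metric spaces given in their Section 6.1. On the sphere it states the following. If $u_i\to0$ and the upper limit of a sequence of caps with radii $u_i^{\alpha/n}$ has full surface measure, then the upper limit of the concentric caps with radii $u_i$ has full $\mathcal H^\alpha$ measure in every cap. So we may assume $\alpha=n$. Let $\nu$ denote surface measure.

First we show that, for all large $Q$ and every $\theta$, there is $\xi\in\Xi$ with

$$0<|\xi|\le Q,\qquad\big|\theta-\xi/|\xi|\big|\le CQ^{-1/n}/|\xi|. \tag{4.5}$$

Suppose $\Xi'$ meets every ball of radius $R$. For each integer $1\le k\le Q/(3R)$, choose a point of $\Xi'$ within $R$ of $3Rk\theta$. These points are distinct, and their components orthogonal to $\theta$ lie in an $n$-dimensional ball of radius $R$. So two of them have a difference $\xi$ with $|\xi^\perp|\le CQ^{-1/n}$. Choosing its sign so that $\xi\cdot\theta\ge0$ gives (4.5).

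Fix a cap $U$ of radius $a\le1$. Let $U'$ and $U''$ be the concentric caps of radii $a/2$ and $3a/4$. Constants below do not depend on $U$, although the meaning of "large" may. Nonzero elements of $\Xi$ have lengths bounded below. Hence, if $\theta\in U'$ and $Q$ is large, any $\xi$ satisfying (4.5) has its direction in $U''$.

By uniform discreteness, at most $C(1+ak)^n$ elements of $\Xi$ have direction in $U$ and length in $(k-1,k]$. So the set of $\theta\in U'$ that satisfy (4.5) with some $|\xi|\le\delta Q$ has measure at most

$$CQ^{-1}\sum_{k\le\delta Q+1}k^{-n}(1+ak)^n\le C\delta a^n+O(Q^{-1}\log Q).$$

Choose $\delta>0$, independently of $U$, so that this is less than $\frac12\nu(U')$ for large $Q$.

Take $Q=2^j$ and $b_j=2^{-jd/n}$. Among the directions in $U''$ of the $\xi\in\Xi$ with $0<|\xi|\le2^j$, let $P_j$ be a maximal $3b_j$-separated set. By the previous paragraph, at least half of $U'$ lies within $Cb_j$ of $P_j$. Together with the separation, this shows that for large $j$,

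$$ca^nb_j^{-n}\le\#P_j\le Ca^nb_j^{-n}.$$

For large $j\in J$, let $F_j\subset U$ be the union of the caps of radius $\rho_j=\eta_j^{1/n}b_j$ centered at the points of $P_j$. These caps are disjoint, so $ca^n\eta_j\le\nu(F_j)\le Ca^n\eta_j$. If $i<j$, a cap of $F_i$ meets at most $C(1+\eta_ib_i^n/b_j^n)$ caps of $F_j$. Therefore

$$\nu(F_i\cap F_j)\le Ca^n\{\eta_i\eta_j+2^{-d(j-i)}\eta_j\}.$$

Since $\sum\nu(F_j)=\infty$, the inequality of Kochen and Stone (1964) gives

$$\nu(F\cap U)\ge\nu(\limsup F_j)\ge\limsup_{k\to\infty}\frac{\{\sum_{j\le k}\nu(F_j)\}^2}{\sum_{i,j\le k}\nu(F_i\cap F_j)}\ge ca^n.$$

Thus the complement of $F$ has no point of density, and is null. $\square$

Suppose now that (1.1) fails, and let $K\ge(d+1)/\alpha$ be an integer. By monotonicity, $\sum_j1/\phi(2^{Kj})=\infty$. So we may choose $0<\eta_j\le1$ with $\sum\eta_j=\infty$ and $\eta_j\phi(2^{Kj})\to0$. The sum still diverges over $J=\{j:\eta_j\ge2^{-j}\}$.

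For $j\in J$, let $m_j$ be the integer part of $(10\cdot2^j\rho_j)^{-1}$. Since $(2^j\rho_j)^{-\alpha}=2^{j(d-\alpha)}/\eta_j$, we have $m_j\to\infty$ and $m_j\le2^{Kj}$. Consequently, along $J$,

$$m_j^\alpha\,2^{-j(d-\alpha)}/\phi(m_j)\to\infty. \tag{4.6}$$

For part (b), take $\Xi=V^{1/10}$ and $\Xi'=V^{1/20}$, as in (2.2). We check that $\Xi$ is uniformly discrete. Suppose $V$ meets every ball of radius $R$, and $0<|\xi|\le1/(4R)$. A vertex $x$ within $R$ of $\xi/(2|\xi|^2)$ has $\|\xi\cdot x\|\ge\frac14$. So $\xi$ is not in $V^{1/5}$, which contains $\Xi-\Xi$.

Let $F$ be the set in Lemma 4.5, with the countably many directions of elements of $\Xi$ removed. Fix $\theta\in F$. For infinitely many $j\in J$ there is $\xi_j\in\Xi$ with

$$0<|\xi_j|\le2^j,\qquad|\xi_j^\perp|\le1/(10m_j). \tag{4.7}$$

We restrict attention to these $j$. No vector can occur infinitely often as $\xi_j$, so $q_j=|\xi_j\cdot\theta|\to\infty$. For each $x\in V\cap B_{m_j}$,

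$$\|q_j\,\theta\cdot x\|\le\|\xi_j\cdot x\|+|\xi_j^\perp\cdot x|\le\tfrac15.$$

Therefore the colors in $B_{m_j}$ do not change as $s$ ranges over any one of the intervals

$$\big((k+\tfrac15)/q_j,\ (k+\tfrac45)/q_j\big),\qquad k\in\mathbb Z.$$

Neither does $\hat{\mathcal L}_{m_j}$. So on a subset of this interval of length at least $1/(5q_j)$,

$$D_{m_j}(\mathcal L,\hat{\mathcal L}_{m_j})\ge1/(5q_j)\ge2^{-j}/5. \tag{4.8}$$

Let $S_j$ be the set of $s$ for which (4.8) holds. Since $q_j\to\infty$, the proportion of any bounded interval occupied by $S_j$ has lower limit at least $\frac15$. Hence $\limsup S_j$ occupies at least one fifth of every interval, and by the density theorem it has full measure. With (4.6), this proves part (b).

For part (c), let $V\subset x_0+\Lambda$. Suppose $\xi\in\Lambda^*\setminus\{0\}$ and $|\xi^\perp|\le1/(10m)$. At each vertex in $B_m$ with $|h|<1/(10|\xi|)$ we have $|\xi\cdot x-s\,\xi\cdot\theta|<\frac15$. The values of $\xi\cdot x$ on $V$ differ by integers, so these vertices all lie in one hyperplane. Lemma 4.2 gives

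$$\Delta_m\ge1/(60|\xi|)\qquad\text{for }m\ge\max\{C(\Lambda),2|s|\}. \tag{4.9}$$

Apply Lemma 4.5 with $\Xi=\Xi'=\Lambda^*$, and combine (4.6), (4.7) and (4.9). $\square$

**PROOF OF THEOREM 2.3.** (a) Put $Y_j=2^{jn}\Delta_{2^j}$, and suppose $Y_j\to\infty$ with positive probability. By Egorov's theorem there are nonrandom $j_1<j_2<\cdots$ such that, with positive probability, $Y_{j_k}\ge k^3$ for all $k$. Take $\alpha=n$, $t_{j_k}=\min(k^2,2^{j_k})$, and $t_j=2^j$ for the other $j$. Then (4.1) holds, and (P) gives $Y_j=O(t_j)$ almost surely. This is a contradiction.

(b) Let $v_0$ be the lower bound on the volumes, and put $\varepsilon=\min(1,2^{-d-1}v_0)m^{-n}$. The convex set $\{x\in B_m:|h|<\varepsilon\}$ has volume less than $v_0$. So the vertices in it lie in one hyperplane, and Lemma 4.2 applies.

(c) By absolute continuity we may fix $s$ and take $\theta$ uniform. For $m,K\ge1$ and $\eta>0$, let $\mathcal A$ be the event that $\Delta_m\le\eta m^{-n}$ and $\#(V\cap B_{3m})\le Km^d$. We claim that

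$$P(\mathcal A)\le CK^d\eta^d. \tag{4.10}$$

Let $u$ be uniform on $[-m,m]$ and independent of $(V,\theta)$. By stationarity, $V'=V+u\theta$ is independent of $(\theta,u)$. Given $V'$, partition the pairs $(\theta_1,u_1)\in\mathbb S\times[-m,m]$ according to the way in which $\mathcal L(\theta_1,s+u_1)$ colors $V'\cap B_{2m}$. On $\mathcal A$ this set has at most $Km^d$ points, so there are at most $C(Km^d)^d$ classes.

If $(\theta_1,u_1)$ is in the class of $(\theta,u)$, then translating back shows that $\mathcal L(\theta_1,s+u_1-u\,\theta\cdot\theta_1)\in\mathcal U_m$. On $\mathcal A$ this forces

$$|\theta_1-\theta|\le\eta m^{-d},\qquad|u_1-u|\le2\eta m^{-n}.$$

So on $\mathcal A$ the pair $(\theta,u)$ falls in a class of conditional probability at most $C(\eta m^{-d})^d$. Summing over such classes gives (4.10).

Take $m=2^j$ and $\eta=K\phi(2^{j-1})^{-1/d}$. The bounds (4.10) are then summable. By the ergodic theorem, $\sup_{m\ge1}m^{-d}\#(V\cap B_{3m})$ is almost surely finite. Hence, almost surely, for every sufficiently large integer $K$ we have $\phi(2^{j-1})^{1/d}2^{jn}\Delta_{2^j}>K$ for all large $j$. Since $\Delta_m\ge\frac12\Delta_{2^j}$ for $2^{j-1}\le m\le2^j$, the result follows. $\square$

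**PROOF OF THEOREM 2.4.** The lower bound is (4.9). For the upper bound we use the transference theorem for the covering radius [see Banaszczyk (1993)]. It provides $\beta=\beta(d)$ with the following property. If $E$ is an open ellipsoid centered at the origin and some translate of $E$ misses $\Lambda$, then $\sup_{x\in E}|\xi\cdot x|\le\beta$ for some nonzero $\xi\in\Lambda^*$.

Let $r=m/(16\sqrt d)$ and $\varepsilon=2\beta/q(r/\beta)$. Since $q$ is bounded below, $\varepsilon\le r$ for $m\ge C$. If a translate of $E(r,\varepsilon)$ missed $V$, some nonzero $\xi\in\Lambda^*$ would satisfy $r|\xi^\perp|\le\beta$ and $\varepsilon|\xi|\le\beta$. The first inequality gives $|\xi|\ge q(r/\beta)$, contradicting the second. So Lemma 4.1 yields $\Delta_m\le40\sqrt d\,\varepsilon$. The last assertions of the theorem follow from the definitions. $\square$

**PROOF OF PROPOSITION 2.1.** Take an integer $b>2A+2$, and put $K=2^{2b+2}$. Let $V$ consist of the integer points

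$$(x_1,\lfloor iK2^{-j}x_1\rfloor),\qquad i\in\mathbb Z,\quad j\ge0,\quad2^j\le|x_1|<2^{j+1}.$$

In each column with $x_1\ne0$ the gaps are at most $2K+1$, so $V$ is relatively dense. If $|v|\le1$, the vertices with index $j$ satisfy

$$|x_2-ux_1-v|\ge K\|2^ju/K\|-2. \tag{4.11}$$

The right side is at least 2 unless binary digits $j+1,\dots,j+2b$ of the fractional part of $u/K$ are all equal.

Let $u$ be uniform on an interval of length $K$, and let $v$ be independent and uniform on $[-1,1]$. Divide the digits into consecutive blocks of length $b$. The blocks are independent, and each is nonconstant with probability at least $\frac12$. Put $l_k=\lceil\log_2k\rceil$, and let $G_k$ be the event that blocks $k^2+1,\dots,k^2+l_k+1$ are all nonconstant. These events are independent and $P(G_k)\ge1/(4k)$, so almost surely infinitely many occur. Any $2b$ consecutive digits include a whole block. Hence, on $G_k$, the right side of (4.11) is at least 2 for $bk^2\le j\le b(k^2+l_k)$.

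The probability that $\|ux_1+v\|<2^{-bk^2}k^{-2}$ for some integer $|x_1|\le2^{bk^2}$ is at most $6k^{-2}$. So this happens for only finitely many $k$.

Put $m=2^{bk^2}k^b$. We have shown that, for infinitely many $k$, no vertex in $B_m$ is at vertical distance less than $k^{b-2}/m$ from the line. By Lemma 4.2, $m\Delta_m\ge c(u)k^{b-2}$ for these $k$. Since $\log m=O(k^2)$ and $b-2>2A$, the result follows. $\square$

**PROOF OF THEOREM 3.1.** (a) Take $\alpha=n$ and define $t_j$ by (4.4). The convergent series $\sum1/\phi(2^j)$ has nonincreasing terms, so $\phi(2^j)/j\to\infty$. Thus $t_j/j\to\infty$. Condition on a pair $(V,\mathcal L)$ for which (P) and the growth condition hold.

Let $2^j\le m<2^{j+1}$, and suppose $D_m(\mathcal L,\tilde{\mathcal L}_m)>80\sqrt d\,\varepsilon_j$. Then $D_{2^j}(\mathcal L,\tilde{\mathcal L}_m)>40\sqrt d\,\varepsilon_j$. By (P), for large $j$ the two hyperplanes disagree on $l\ge ct_j$ vertices in $B_m$. Since $\tilde{\mathcal L}_m$ fits the data at least as well as $\mathcal L$, at least half of these $l$ colors have been reversed.

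For a fixed set of $l$ vertices, Hoeffding's (1963) inequality bounds the probability of this by $\exp\{-2(\frac12-p)^2l\}$. There are $O(m^{d^2})$ colorings to consider, so

$$P\{D_m(\mathcal L,\tilde{\mathcal L}_m)>80\sqrt d\,\varepsilon_j\mid V,\mathcal L\}\le Cm^{d^2}e^{-ct_j}.$$

This is summable in $m$, because $t_j/\log m\to\infty$. Hence, almost surely, $\limsup m^nD_m(\mathcal L,\tilde{\mathcal L}_m)/\phi(m)\le C/k$, where $C$ depends only on $d$. Let $k\to\infty$.

(b) Condition on the set of reversed vertices. The estimator is then a function of the true colors, and the distribution of $\mathcal L$ is unchanged. So Theorem 2.1(b) applies. $\square$
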